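# The Limits of Safe Element Screening for Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe element screening speeds up Submodular Function Minimization (SFM) by fixing elements whose membership in the minimizer follows from what the solver has already seen. We ask how close an efficient rule can come to fixing all such elements. After one call to the greedy oracle, the optimal rule has a closed form. After two calls, it is coNP-hard to tell whether it fixes every element or none. After nine calls, this question is EXP-complete.

Our main result is an unconditional lower bound that survives further oracle calls. For every deterministic safe algorithm and every large $p$, there is a function on $p$ elements for which nine given calls determine the whole minimizer, yet the algorithm needs $\Omega(p)$ calls or $2^{\Omega(p)}$ time to fix a single element. In a variant, the first 17 calls of the minimum-norm-point algorithm determine the minimizer, and the algorithm fixes at most 17 elements within the same budget. The time bound is optimal up to the constant in the exponent, and the call bound up to a logarithmic factor.

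## 1 Introduction

Many tasks in clustering and image segmentation lead to the problem

$$\min_{A\subseteq V}F(A), \tag{SFM}$$

where $F$ is submodular and $|V|=p$ [1, 8]. Generic solvers, such as the minimum-norm-point algorithm (MinNorm) [19] and conditional gradient, access $F$ only through *greedy calls*. Each call evaluates $F$ on the prefixes of one order of $V$.

Safe screening originated in sparse learning [5, 6]. Zhang, Hong, Ma, Liu and Zhang [20] brought it to SFM. Their method, IAES, uses the current iterates to enclose the optimum of a proximal problem in a region, and fixes elements whose sign is constant on that region. They report speedups of up to about 30 times. They also point out that the *rejection ratio*, the fraction of elements fixed, can reach one as the solver converges. However, IAES uses only a summary of the solver's history. A better rule might extract much more from the same calls.

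Existing lower bounds do not limit such an improvement. SFM needs $\Omega(p)$ greedy calls [4], and the deterministic bound on evaluations has been raised from $p$ [10] to $2p$ [9] and then to $\Omega(p\log p)$ [3]. These arguments show that the answers received do not yet determine the solution. They say nothing about answers that do determine it. The closest work on inference from known values asks whether a partial function has a submodular extension [2, 16], whereas in screening an extension always exists. Lee [14] studies small query certificates for cut functions, and Shekhovtsov [17] maximizes the number of fixed variables under a given sufficient condition for explicit energies.

In this paper, we compare efficient algorithms with the *optimal rule*, which fixes every element determined by the answers. The comparison changes quickly with the number of calls.

| Greedy calls | Optimal rule | Result |
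|---|---|---|
| one | closed form, $O(p)$ operations | Theorem 1 |
| two | coNP-hard to tell ratio $1$ from ratio $0$ | Theorem 2 |
| nine | can reach ratio $1$ while a given safe algorithm stays at $0$ for $\Omega(p)$ calls or $2^{\Omega(p)}$ steps | Theorem 4(i) |
| first 17 of MinNorm | the same, with $17/p$ in place of $0$ | Theorem 4(ii) |

Theorem 4 needs no complexity assumption. It covers every deterministic combination of a generic solver and a safe rule. The main technical step is to make nine chains of function values encode an exponentially long derivation. If the derivation succeeds, these chains certify the minimizer. If it fails, certifying even one element takes linearly many chains.

Several ingredients have earlier sources. The local moves in Section 3 resemble nondeterministic constraint logic [11], and the encoding of computations by Horn rules is classical [13]. Stacking functions over two extra coordinates appears in [16]. Hiding a perturbation in one of many places is the usual device in query lower bounds [9, 10]. Query hardness has been combined with time hierarchy theorems in property testing [7]. All proofs are in the appendix.

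**Notations:** We write $S+i$ for $S\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, and $s(S)=\sum_{i\in S}s_i$. The bracket $[\cdot]$ is the indicator of a condition. For distinct $i,j\notin S$, put $\partial_iF(S)=F(S+i)-F(S)$ and $\Delta_{ij}F(S)=\partial_iF(S+j)-\partial_iF(S)$.

## 2 Basics and Motivations

This section defines the optimal rule and examines it after one and two calls.

A function $F:2^V\to\mathbb R$ is *submodular* if $\Delta_{ij}F\le0$ everywhere. Unless stated otherwise, $F(\emptyset)=0$. Its base polytope is

$$B(F)=\{s: s(V)=F(V),\ s(S)\le F(S)\text{ for all }S\subseteq V\}.$$

**Definition 1** [Transcript]. A *greedy call* takes an order of $V$ and returns the vector $s$ with $s_i=\partial_iF(\{\text{elements before }i\})$. A *transcript* is a list of orders and their answers. A submodular function is *consistent* with it if it gives the same answers, that is, the same values on all prefixes of these orders.

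Every answer lies in $B(F')$ for every consistent $F'$ [8].

**Definition 2** [Determined and open elements]. A transcript *determines* an element if that element belongs to all minimizers of all consistent functions, or to none of them. The *optimal rule* fixes exactly the determined elements. An element is *open* if one consistent function has it in all its minimizers and another has it in none.

**Definition 3** [Safe algorithm]. A *safe algorithm* is a deterministic multitape Turing machine that receives $p$ and a list of suggested orders, makes greedy calls of its choice, and declares elements active (in) or inactive (out). For every rational-valued submodular $F$ and every suggestion, each declaration must hold for at least one minimizer.

This is a weak notion of safety, which strengthens our lower bounds. We use only that a safe algorithm cannot declare an element that its transcript leaves open. IAES fits this model, because a call on its reduced problem is a call on $F$ with the active elements first and the inactive ones last.

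We begin with two upper bounds.

**Lemma 1.** (i) The optimal rule can be computed in time $2^{O(p)}$ times a polynomial in the length of the transcript.

(ii) If $F$ has a unique minimizer, then some $p$ calls determine every element.

For a single call, the optimal rule is a sharper form of the familiar comparison between a coordinate and the duality gap [12].

**Theorem 1.** Suppose the only call has order $1,\dots,p$ and answer $s$. Then $j$ is determined to be inactive if and only if $s_j+\sum_{i>j}\min(s_i,0)>0$. It is determined to be active if and only if $s_j+\sum_{i<j}\max(s_i,0)<0$.

The second call of MinNorm or conditional gradient sorts the first answer increasingly. This already makes the optimal rule hard.

**Theorem 2.** It is coNP-hard to distinguish two-call transcripts that determine every element from those that leave every element open. This holds even when $F$ is a modular function plus a graph cut, with weights in binary, and the second order sorts the first answer increasingly.

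Theorem 2 is conditional, and a few more calls might bypass it. We remove both weaknesses in two steps.

**Step 1:** Construct functions for which either nine calls determine everything, or $\Omega(p)$ calls determine nothing (Section 3).

**Step 2:** Make MinNorm issue the nine calls, and diagonalize against a given algorithm (Section 4).

## 3 The Proposed Hard Instances

A *Horn system of size $n$* has as *statements* all bit strings of some fixed length, including two distinct strings $\top$ and $\tau$. A Boolean circuit of fan-in two with at most $n$ nodes, inputs included, decides which triples $(\sigma',\sigma'',\sigma)$ are *rules*. The *derivable* statements form the smallest set that contains $\top$ and contains $\sigma$ whenever it contains $\sigma'$ and $\sigma''$ for some rule. We call $\tau$ the *goal*.

We first encode such a system by a family of sets (Section 3.1), then by a submodular function (Section 3.2), and finally by a screening problem (Section 3.3).

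### 3.1 Encoding Rules by Valid Sets

We use three kinds of Boolean variables:

- four *mode variables* $M=\{1,2,3,4\}$;
- a set $E$ of $m=n+1$ *keys*;
- for each *mode* $\mu\subseteq M$, a *register* $R_\mu$ long enough to hold a statement.

Let $Z=M\cup E$, and identify each variable of $Z$ with its positive literal. A *state* $P$ is a set of literals with no complementary pair. It *sets* the variables that it mentions. We say that $P$ is *accepted* if at least one of the following holds.

- **(A1)** $P$ sets all mode variables and the whole register $R_{P\cap M}$.
- **(A2)** $P$ sets all sixteen registers to $\top$.
- **(A3)** $P$ sets all keys, exactly one of them to true. Moreover, for some row of the table below, it sets the four registers as shown, and it gives their common values to the two mode variables on which the row's four modes agree.

| Row | Bottom | Left | Right | Top | Condition |
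|---|---|---|---|---|---|
| I | $R_1=\sigma'$ | $R_{12}=\sigma$ | $R_{13}=\top$ | $R_{123}=\sigma''$ | $(\sigma',\sigma'',\sigma)$ is a rule |
| II | $R_\emptyset=\top$ | $R_1=\sigma$ | $R_2=\top$ | $R_{12}=\sigma$ | any $\sigma$ |
| III | $R_{12}=\sigma$ | $R_{123}=\sigma$ | $R_{124}=\top$ | $R_{1234}=\top$ | any $\sigma$ |

Each row is a square in $2^M$ and will yield one submodular inequality. Row I applies a rule. Rows II and III copy its conclusion to the two premise positions.

Acceptance is a disjunction of $O(1)$ conditions of the form "these variables are all set, and their values satisfy a circuit of size $O(n)$". By De Morgan's laws, it is computed on states by a monotone circuit of size $O(n)$ and fan-in at most two whose inputs are the literals. Inserting one-input OR gates, we let each literal of $Z$ feed exactly one wire.

Give each gate $q$ a variable and form the following clauses:

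- $\{\neg q,u,u'\}$ for an OR gate with inputs $u,u'$, omitting $u'$ if there is only one input;
- $\{\neg q,u\}$ and $\{\neg q,u'\}$ for an AND gate;
- in addition, $\{q\}$ for the output gate.

Let $X$ be the set of *occurrences* of literals in these clauses, so $|X|=O(n)$. Each literal of $Z$ occurs once, and we regard $Z$ as a subset of $X$.

For $K\subseteq X$, let $D_0(K)$ count the clauses with no occurrence in $K$. Let $D_1(K)$ count the pairs of complementary occurrences in $K$. Both functions are nonnegative and supermodular, $D_0$ is nonincreasing, and $D_1$ is nondecreasing. Call $K$ *valid* if $D_0(K)=D_1(K)=0$. Any set between two valid sets is valid.

For valid $K$, let $P(K)$ consist of the input literals occurring in $K$. By induction along the circuit, a gate with a positive occurrence in $K$ evaluates to one on $P(K)$. Hence $P(K)$ is an accepted state. In each of (A1)–(A3) it sets $R_{K\cap M}$, whose content we denote by $\sigma(K)$. Define

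$$h(K)=\big[K\text{ is valid, and }(\sigma(K)=\top\text{ or }K\cap E\neq\emptyset)\big].$$

For a key $e$, obtain $h_e$ from $h$ by changing the value to zero on valid sets $K$ for which $K\cap E=\{e\}$ and $\sigma(K)$ is not derivable.

**Lemma 2.** Let $\eta$ be $h$ or some $h_e$.

(i) If $K$ and $K+i$ are valid and $i\notin Z$, then $\eta(K+i)=\eta(K)$.

(ii) If $K$ and $K+i+j$ are valid, then $\Delta_{ij}\eta(K)\le0$.

### 3.2 From Valid Sets to a Submodular Function

Put $N=10|X|^4$. For $K\subseteq X$, define

$$
\begin{aligned}
Q_0(K)&=D_0(K)\big(D_0(K)+|Z\setminus K|\big), & f_0(K)&=N\big(|K\cap Z|-D_0(K)\big),\\
Q_1(K)&=D_1(K)\big(D_1(K)+|Z\cap K|\big), & f_1(K)&=-N\big(|K\cap Z|+D_1(K)\big),
\end{aligned}
$$

and $g=h-Q_0-Q_1$. Add two elements to form $W=X\cup\{y,y'\}$, and set

$$G(K)=f_0(K),\qquad G(K+y)=G(K+y')=g(K),\qquad G(K+y+y')=f_1(K).$$

Define $G_e$ in the same way from $h_e$. These functions need not vanish at $\emptyset$.

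**Lemma 3.** $G$ and all the functions $G_e$ are submodular.

The function $f_0$ is a sum over clauses, and $f_1$ is a sum over variables. A few calls will therefore reveal enough about these two outer layers to constrain the middle layer $g$ on exponentially many sets.

For a set $\Lambda$ of input and gate literals with no complementary pair, let $K[\Lambda]$ be the set of all their occurrences. For an accepted state $P$, let $\Lambda_P$ extend $P$ by $q$ for each gate that evaluates to one on $P$, and by $\neg q$ for every other gate. Then $K_P=K[\Lambda_P]$ is valid.

Let $P_\top$ set every register to $\top$ and nothing else. Let $P_\tau$ set the mode to $\{1,2\}$, set $R_{12}$ to $\tau$, and nothing else. Put $S_0=K_{P_\tau}+y$. We use eight orders of $W$, completing unspecified parts arbitrarily.

- $\pi_1,\pi_2,\pi_3$ list $X$ clause by clause, followed by $y,y'$. The sequence of clauses in $\pi_2$ reverses that in $\pi_1$. Within each clause, the three orders use successive cyclic shifts.
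- $\pi_4,\pi_5$ list $y,y'$ and then $X$ variable by variable, with opposite sequences of variables. Within each variable, positive occurrences come first in $\pi_4$ and last in $\pi_5$.
- $\pi_6,\pi_7$ start with $K_{P_\top}+y$ and continue with $Z$, in opposite orders.
- $\pi_8$ starts with $S_0$ and continues with $E$.

Let $s$ be the vector of marginal values of $G$ along $\pi_8$. Since $G(S_0\cup J)=[J\ne\emptyset]$ for $J\subseteq E$, its entries on $E$ are $1,0,\dots,0$. Replace each of these entries by $1/m$ to obtain $\bar s$. Define the integer-valued functions

$$\hat G(S)=m\big(G(S)-G(\emptyset)-\bar s(S)\big),\qquad \hat G_e(S)=m\big(G_e(S)-G(\emptyset)-\bar s(S)\big).$$

**Lemma 4.** (i) $\hat G\ge0$, and $\hat G_e(S)=\hat G(S)$ unless $S\cap E=\{e\}$.

(ii) If $\tau$ is derivable, every submodular function consistent with the answers of $\hat G$ to $\pi_1,\dots,\pi_8$ is nonnegative.

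(iii) If $\tau$ is not derivable, then $\hat G_e(S_0+e)=-1$ for every key $e$.

By (i), a call can distinguish $\hat G_e$ from $\hat G$ only if $e$ is the first key in its order. Thus each call eliminates at most one of the $m$ alternatives.

### 3.3 All-or-Nothing Instances

Using two copies of $\hat G$ and one more order, we spread this uncertainty to every element.

**Theorem 3.** There is a constant $C$ with the following property. Given a Horn system of size $n$ and an integer $p\ge Cn$, one can construct in time $p^{O(1)}$ nine orders of a $p$-element set $V$ and a circuit that evaluates a submodular function $F$ on $V$. Its values are integers of absolute value $p^{O(1)}$, and its unique minimizer is $V$. Moreover:

(i) If $\tau$ is derivable, the nine calls determine every element.

(ii) If $\tau$ is not derivable, every transcript of at most $n$ calls to $F$ leaves every element open.

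By Lemma 1(ii), the number of calls in (ii) is the largest possible up to a constant factor.

## 4 Lower Bounds for Safe Screening

### 4.1 Steering the Solver

The nine orders can be made to appear in an ordinary run of the solver used in [20].

**Lemma 5.** Given nine orders of a $p$-element set $V$ and an integer $\Phi\ge1$, one can construct in polynomial time a starting order and a submodular function $\Xi$ on $V\cup\{\alpha_1,\dots,\alpha_{17}\}$. The function $\Xi$ has integer values bounded by $(p\Phi)^{O(1)}$ and vanishes on subsets of $V$. For every submodular $F$ with $|F|\le\Phi$, the first 17 calls of MinNorm on $F^+(S)=F(S\cap V)+\Xi(S)$, from that starting order, have two properties:

(i) Each of the nine orders is the initial segment of some call.

(ii) The calls determine that $\alpha_1,\dots,\alpha_{17}$ are inactive.

The same holds for conditional gradient with exact line search.

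### 4.2 The Main Lower Bound

We need the standard encoding of a computation by Horn rules, with attention to its size.

**Lemma 6.** Fix a deterministic one-tape machine $U$. Given $x$ and $\ell\ge|x|^2$, one can construct in time $\ell^{O(1)}$ a Horn system of size $O(\ell)$ whose goal is derivable if and only if $U$ accepts $x$ within $2^\ell$ steps.

Together with Theorem 3 and Lemma 1(i), this shows that distinguishing "all determined" from "all open" is EXP-complete for nine calls. Theorem 3(ii) gives the following stronger conclusion.

**Theorem 4.** There is a constant $c>0$ such that, for every safe algorithm $\mathcal A$ and every sufficiently large $p$, both statements below hold. In each, the function is submodular on $p$ elements, has a unique minimizer, takes integer values of absolute value $p^{O(1)}$, and can be evaluated in polynomial time.

(i) There are a function and nine orders whose answers determine every element. Yet, given these orders as its suggestion, $\mathcal A$ declares no element as long as it has used at most $cp$ calls and at most $2^{cp}$ steps.

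(ii) There are a function and a starting order for which the first 17 calls of MinNorm determine every element. Yet, given this order as its suggestion, $\mathcal A$ declares at most 17 elements within the same budget.

**Remark 1.** In (ii), running MinNorm for 17 calls and then applying the optimal rule gives rejection ratio one. Any fixed refinement of IAES with running time $2^{o(p)}$ has such instances on which its ratio is at most $17/p$ for $\Omega(p)$ calls.

**Remark 2.** Both bounds are nearly tight. By Lemma 1(i), time $2^{O(p)}$ and nine calls suffice in (i). Cutting-plane methods minimize integer-valued submodular functions bounded by $p^{O(1)}$ in polynomial time with $O(p\log p)$ greedy calls [15, 18]. Our proof requires safety only on functions of this kind.

**Remark 3.** Theorem 4 is a worst-case statement about deterministic algorithms with oracle access. It does not cover rules that exploit an explicit representation of $F$, and it does not conflict with the empirical speedups in [20].

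## 5 Conclusion

We studied how much of the information in a solver's greedy calls can be used for safe screening. The optimal rule is easy after one call and hard after two. With nine calls, every deterministic subexponential algorithm can miss all of the determined elements, and it may need linearly many further calls to fix the first one. It remains open how many calls, between two and nine, are needed for EXP-hardness.

## A Appendix

### A.1 Proof of Lemma 1

(i) For each $A\subseteq V$, solve the linear feasibility problem in the $2^p$ values of $F'$ that requires submodularity, consistency, and $F'(A)\le F'(S)$ for all $S$. An element is determined exactly when it lies in all feasible sets $A$ or in none.

(ii) Let $A^*$ be the minimizer and $s^*$ the minimum-norm base. By Fujishige's theorem [8], $\{s^*<0\}$ and $\{s^*\le0\}$ are minimizers on which $F$ and $s^*$ agree. Both therefore equal $A^*$.

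The vertices of the face $\{s\in B(F):s(A^*)=F(A^*)\}$ are answers to orders having $A^*$ as a prefix [8]. By Carathéodory's theorem, $s^*$ is a convex combination of at most $p$ of them. Every function $F'$ consistent with these calls satisfies $F'(S)\ge s^*(S)>s^*(A^*)=F'(A^*)$ for $S\ne A^*$. ∎

### A.2 Proof of Theorem 1

Let $F'$ be consistent, $j\in A$, and $A'=A\cap\{1,\dots,j-1\}$. Diminishing returns gives

$$F'(A)-F'(A')\ge s(A\setminus A')\ge s_j+\sum_{i>j}\min(s_i,0).$$

If the right side is positive, $A$ is not a minimizer.

Suppose it is not positive. If $s_j\le0$, the modular function $s$ is consistent and has a minimizer containing $j$. Otherwise, choose $0\le c_i\le\max(-s_i,0)$ for $i>j$ with $\sum_i c_i=s_j$. The function

$$F'(S)=s(S)+\sum_{i>j}c_i\,[i\in S,\ j\notin S]$$

is submodular and consistent. Whether or not $j\in S$, we have $F'(S)\ge s_j+\sum_i\min(s_i,0)$. Equality holds at $\{s<0\}+j$, which is therefore a minimizer.

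For the active test, apply this result to $F(V\setminus S)-F(V)$ with the reversed order. ∎

### A.3 Proof of Theorem 2

Take a SUBSET SUM instance with positive integers $a_1,\dots,a_n$, total $a$, and target $0<b<a$. Put $\theta=a+1$. For $k=1,2$, group $k$ has $n$ *sources* with $d$-values $\theta^{k-1}a_i$ and one *sink* $t_k$ with $d$-value $-\theta^{k-1}b$. A third sink $t_0$ has $d$-value $-(1+\theta)(a-b)$, so $d(V)=0$. Let $u$ be $-2$ on $t_1,t_2$, be $3$ on $t_0$, and vanish elsewhere. Then $u(S)\ge-4$ for every $S$.

Call $A$ *balanced* if $d(A)=0$. Let $D_A$ be the total $d$-value of its sources, and put $D=D_V$. Given a partition of $V$ into balanced parts, join each source $i$ to each sink $j$ in the same part $A$ by an edge of weight $4Dd_i|d_j|/D_A\ge4$. Add $u$ to the resulting cut function.

Every vertex $i$ has weighted degree $4D|d_i|$. Hence all these functions answer $u+4Dd$ to an order with sources first, and $u-4Dd$ to an order with sinks first. Sorting the former answer increasingly puts the sinks first. We take these two calls, and let $F$ come from the partition $\{V\}$. For all of these functions, a set that cuts an edge has nonnegative value. In particular, $F$ has the unique minimizer $V$, of value $-1$.

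Suppose the instance has no solution. A balanced set avoiding $t_0$ is balanced within each group, because the contribution of group 1 has absolute value below $\theta$. It is therefore empty. By complementation, only $\emptyset$ and $V$ are balanced. For every other $S$, each consistent $F'$ satisfies $F'(S)\ge u(S)+4D|d(S)|\ge0$. Thus every element is determined.

Suppose there is a solution. Let $A_k$ consist of its copy in group $k$ together with $t_k$. For the partition $\{A_k,V\setminus A_k\}$, the sets cutting no edge are $\emptyset,A_k,V\setminus A_k,V$, with values $0,-2,1,-1$. So $A_k$ is the unique minimizer of a consistent function. Since $A_1\cap A_2=\emptyset$, every element is open. ∎

### A.4 Proof of Lemma 2

(i) The two sets have the same mode and keys. The register of this mode is already set in $P(K)$, so its content is unchanged.

(ii) All four sets are valid. If $i\notin Z$ or $j\notin Z$, then (i) gives $\Delta_{ij}\eta(K)=0$. Let $i,j\in Z$. Then $P(K)$ sets neither variable, since a negative occurrence would make $K+i+j$ invalid. We distinguish how $P(K)$ is accepted.

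Under (A1), both $i$ and $j$ are keys, and $\sigma$ is the same on the four sets. As a function of the key set $J$, the value of $\eta$ is $1$, $[J\ne\emptyset]$, or $[J-e\ne\emptyset]$. Each of these is submodular.

Under (A2), all four values are one.

Under (A3), $i$ and $j$ are the two varying mode variables of a row, and exactly one key is present. Either all four values are one, or they indicate derivability of the four entries of the row. The right entry is derivable. The left entry is derivable whenever the bottom and top entries are. Hence the bottom and top values sum to at most the left and right values. ∎

### A.5 Proof of Lemma 3

Let $g=\eta-Q_0-Q_1$ with $\eta$ as in Lemma 2. Note that $|g|\le N/2$.

*The middle layer.* A product of nonnegative, nondecreasing, supermodular functions is supermodular, because

$$\partial_i(\varphi\psi)(K)=\varphi(K+i)\,\partial_i\psi(K)+\psi(K)\,\partial_i\varphi(K)$$

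is nondecreasing in $K$. Thus $Q_1$ is supermodular, and by complementation so is $Q_0$. We must show that $\Delta_{ij}\eta(K)\le\Delta_{ij}Q_0(K)+\Delta_{ij}Q_1(K)$.

If $K$ and $K+i+j$ are both valid, use Lemma 2(ii). If neither is valid, then $\Delta_{ij}\eta(K)\le0$.

Suppose $K$ is valid and $K+i+j$ is not. Then

$$\Delta_{ij}\eta(K)=\eta(K)-\eta(K+i)-\eta(K+j)\le1.$$

Put $a=D_1(K+i)$, $b=D_1(K+j)$, $z_i=[i\in Z]$ and $z_j=[j\in Z]$. If $a+z_i=0$ or $b+z_j=0$, Lemma 2(i) gives $\Delta_{ij}\eta(K)\le0$. So assume both are at least one. We have $D_1(K+i+j)\ge\max(1,a+b)$. If $a=b=0$, this gives $\Delta_{ij}Q_1(K)\ge1$. Otherwise, expanding $Q_1$ gives

$$\Delta_{ij}Q_1(K)\ge a(b+z_j)+b(a+z_i)\ge1.$$

If $K+i+j$ is valid and $K$ is not, apply the same argument to complements, with $D_0,Q_0$ in place of $D_1,Q_1$. Hence $g$ is submodular.

*Joining the layers.* Both $f_0$ and $f_1$ are submodular. It remains to prove

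$$\partial_if_0\ge\partial_ig\ge\partial_if_1\qquad\text{and}\qquad f_0+f_1\le2g.$$

The number $\partial_if_0(K)$ is a nonnegative multiple of $N$, and $|\partial_ig|\le N$. So the first inequality needs checking only when $\partial_if_0(K)=0$. In that case $i\notin Z$, adding $i$ leaves $D_0$ and $Q_0$ unchanged, and $Q_1$ does not decrease. If $K+i$ is valid, then so is $K$, and Lemma 2(i) applies. Otherwise $\eta(K+i)=0$. Thus $\partial_ig(K)\le0$.

Likewise, the second inequality needs checking only when $\partial_if_1(K)=0$. Then $i\notin Z$, both $D_1$ and $Q_1$ are unchanged, and $Q_0$ does not increase. If $K$ is valid, then so is $K+i$. Hence $\eta$ does not decrease, and $\partial_ig(K)\ge0$.

Finally, $f_0+f_1=-N(D_0+D_1)$. This is zero on valid sets, where $g\ge0$, and at most $-N\le2g$ elsewhere. ∎

### A.6 Proof of Lemma 4

We use a standard splitting property.

**Lemma 7.** Let $\varphi$ be submodular on a disjoint union $T=T_1\cup\dots\cup T_k$, with $\varphi(\emptyset)=0$. Suppose $\varphi(Y)+\varphi(T\setminus Y)=\varphi(T)$ for every $Y=T_1\cup\dots\cup T_i$. Then $\varphi(S)=\sum_i\varphi(S\cap T_i)$ for all $S\subseteq T$.

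*Proof.* For each such $Y$, diminishing returns gives

$$\varphi(S\setminus Y)\ge\varphi(S)-\varphi(S\cap Y)\ge\varphi(S\cup Y)-\varphi(Y).$$

Submodularity also gives $\varphi(S\cup Y)+\varphi(T\setminus Y)\ge\varphi(T)+\varphi(S\setminus Y)$. So the last expression in the display is at least $\varphi(S\setminus Y)$, and equality holds throughout. Now split off the blocks one at a time. ∎

We turn to Lemma 4. Part (iii) and the second claim of (i) follow from the definitions, since $G(S_0)-G(\emptyset)=\bar s(S_0)$ and $\sigma(K_{P_\tau}+e)=\tau$.

For (ii), undo the normalization. Let $G'$ be submodular and agree with $G$ on all prefixes of the eight orders, including $\emptyset$.

*Step 1: three families of values are forced.* The restriction of $G$ to $2^X$ is a sum over clauses. The orders $\pi_1,\pi_2$ and Lemma 7 force the same decomposition for $G'$. Every subset of a clause is a prefix of one of its three cyclic shifts. Hence $G'=f_0$ on $2^X$.

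Similarly, $\pi_4,\pi_5$ force $G'(\cdot+y+y')$ to decompose over variables. A set $K[\Lambda]$ meets each variable's block in nothing, all positive occurrences, or all negative occurrences. Each of these is a prefix of the block in $\pi_4$ or $\pi_5$. Hence $G'(K[\Lambda]+y+y')=f_1(K[\Lambda])$.

For $Y\subseteq Z$, the set $K_{P_\top}\cup Y$ is valid and has $h=1$. The orders $\pi_6,\pi_7$ and Lemma 7, with singleton blocks, therefore give

$$G'\big((K_{P_\top}\cup Y)+y\big)=1. \tag{1}$$

*Step 2: changing a literal outside $Z$ preserves the value.* Suppose $K=K[\Lambda]$ and $K'=K[\Lambda+\lambda]$ are valid and $\lambda\notin Z$. By Step 1 and diminishing returns,

$$0=f_0(K')-f_0(K)\ge G'(K'+y)-G'(K+y)\ge f_1(K')-f_1(K)=0. \tag{2}$$

Let $P$ be accepted. Any $\Lambda$ with input literals $P$ and with $K[\Lambda]$ valid can be changed into $\Lambda_P$ by such moves. To see this, process the gates in topological order. If $q$ evaluates to zero, validity implies $q\notin\Lambda$, and we may add $\neg q$. If $q$ evaluates to one, its inputs meet all clauses containing $\neg q$, so we may remove $\neg q$ and then add $q$.

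Thus $G'(K[\Lambda]+y)$ depends only on $P$. Call this value $H(P)$. By (2), adding a literal outside $Z$ to an accepted state preserves $H$, provided the result is a state. If an accepted $P$ sets neither of $i,j\in Z$, submodularity at $K_P+y$ gives

$$H(P+i)+H(P+j)\ge H(P)+H(P+i+j). \tag{3}$$

*Step 3: following the derivation.* Fix a key $e$. Let $P_{\mu,\sigma}$ set the mode to $\mu$, set $R_\mu$ to $\sigma$, set $e$ to true, and nothing else. It is accepted by (A1). Write $H(\mu,\sigma)$ for its value.

Any accepted $P$ with $P\cap Z=\mu+e$ and $R_\mu=\sigma$ has this same value. Indeed, the state $P\cup P_{\mu,\sigma}$ arises from either of the two by adding literals outside $Z$. In particular, (1) gives $H(\mu,\top)=1$ for every $\mu$.

Apply (3) to the states that set exactly the variables required by (A3), with $e$ as the true key. The three rows give

$$
\begin{aligned}
H(12,\sigma)&\ge H(1,\sigma')+H(123,\sigma'')-1 &&\text{for each rule }(\sigma',\sigma'',\sigma),\\
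H(1,\sigma)&\ge H(12,\sigma) &&\text{for each }\sigma,\\
H(123,\sigma)&\ge H(12,\sigma) &&\text{for each }\sigma.
\end{aligned}
$$

By induction on derivations, all three values are at least one for every derivable $\sigma$. Taking $\sigma=\tau$ and using $G'(S_0)=0$, we obtain

$$\partial_eG'(S_0)\ge1\qquad\text{for every key }e. \tag{4}$$

*Step 4: nonnegativity.* Add the elements of any $S\subseteq W$ in the order $\pi_8$. Each element $i$ has marginal value at least $s_i$, and $s_i\ge0$ for keys. If $S$ contains a key, its first key is added to a subset of $S_0$ and contributes at least one by (4). Therefore

$$G'(S)-G'(\emptyset)\ge s(S\setminus E)+[S\cap E\ne\emptyset]\ge\bar s(S).$$

This proves (ii). The function $G$ itself satisfies (4) whether or not $\tau$ is derivable, so Step 4 also proves $\hat G\ge0$. ∎

### A.7 Proof of Theorem 3

Let $V$ consist of two copies $W_1,W_2$ of $W$, an element $r$, and a padding set $W_0$. For $S\subseteq V-r$, put

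$$\Psi(S)=2p\big(\hat G(S\cap W_1)+\hat G(S\cap W_2)\big)+|S|.$$

A *variant* replaces one copy of $\hat G$ by some $\hat G_e$. Choose an integer $L=p^{O(1)}$ such that $2|\Psi|\le L-1$ for $\Psi$ and all its variants. Define

$$F(S)=\Psi(S),\qquad F(S+r)=\Psi(S)-\Psi(V-r)-1+L\,(p-1-|S|).$$

The marginal value of $r$ decreases with $S$, so $F$ is submodular. Also $F(V)=-1$. The same holds for the variants of $F$. Evaluating $F$ involves $h$ but no $h_e$, so it takes polynomial time.

For $k\le8$, the $k$-th order lists both copies according to $\pi_k$, then $W_0$, then $r$. The copy $W_2$ comes first when $k=1$, and $W_1$ comes first otherwise. The ninth order starts with $r$.

The ninth answer $t$ satisfies $t_i\le-1$ for $i\ne r$. Hence every $F'$ consistent with it has

$$F'(S)\ge t(S)=-1-t(V\setminus S)\ge0\qquad\text{when }r\in S\ne V. \tag{5}$$

Each variant also satisfies (5), by the same argument with its own answer. Since $\hat G\ge0$, the unique minimizer of $F$ is $V$.

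(i) Let $F'$ be consistent with the nine calls. The first two give $F'(W_1)+F'(W_2)=F'(W_1\cup W_2)$. By Lemma 7, $F'$ splits over the two copies. On each copy, $(F'(S)-|S|)/(2p)$ is then consistent with the eight answers of $\hat G$. Lemma 4(ii) shows that $F'\ge0$ on subsets of $W_1\cup W_2$.

Padding elements, added in the listed order, have marginal value at least one. So $F'\ge0$ on all sets avoiding $r$. Together with (5), this makes $V$ the unique minimizer of $F'$.

(ii) Fix at most $n$ orders and $k\in\{1,2\}$. Since $W_k$ has $n+1$ keys, some key $e$ is not the first of them in any of these orders. Let $F_k$ be the variant using $\hat G_e$ on $W_k$. Neither a queried prefix nor $V-r$ meets these keys in exactly $\{e\}$. By Lemma 4(i), $F_k$ is consistent with the transcript.

By Lemma 4(iii), the copy of $S_0+e$ in $W_k$ has value at most $-2p+p<-1$. Thus, by (5), no minimizer of $F_k$ contains $r$. Since $\hat G\ge0$ and $\Psi$ includes the term $|S|$, every minimizer lies inside $W_k$.

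Each element therefore belongs to no minimizer of $F_1$ or to no minimizer of $F_2$. It also belongs to the unique minimizer of $F$, so it is open. ∎

### A.8 Proof of Lemma 5

Let $\rho=C_0p^2\Phi$, where $C_0$ is a large absolute integer. Below, $o(\cdot)$ refers to $C_0\to\infty$, uniformly in all other data.

For even $j\le16$, put $w_j(v)=\rho^j(p-k)$ when $v$ is the $k$-th element of the $(j/2+1)$-th given order. Put $b_i=19-i$ and $d_j=j\big(b_{j+1}-(-1)^j\big)>0$. For $S\subseteq V$ and $I\subseteq\{1,\dots,17\}$, define

$$
\Xi\big(S\cup\{\alpha_i\}_{i\in I}\big)=\rho^{18}[I\ne\emptyset]+\rho^{17}\Big(\sum_{i\in I}b_i+\sum_{j=1}^{16}d_j\,[j\in I,\ j+1\notin I]\Big)-\sum_{j\in I\text{ even}}w_j(S).
$$

Every term is submodular. The starting order is the first given order followed by $\alpha_1,\alpha_{17},\dots,\alpha_2$.

Recall that MinNorm calls the oracle in increasing order of its iterate $x$. It continues if the answer $s$ satisfies $\langle x,s\rangle<\|x\|^2$, and adds $s$ to its list of vertices. If the minimum-norm point of their affine hull has positive coefficients, that point is the next iterate.

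We prove the following about call $j$ by induction.

- The new elements appear as $\alpha_j,\alpha_{17},\alpha_{16},\dots,\alpha_{j+1}$, followed by the remaining ones.
- If $j$ is odd, $V$ comes first, in the $(j+1)/2$-th given order.
- If $j$ is even, $\alpha_j$ comes first and is followed by all of $V$.

Assume this for calls $1,\dots,j$, with answers $s^1,\dots,s^j$. For $l\le j$, the vector $\rho^{-18}s^l$ is within Euclidean distance $o(1)$ of the unit vector of $\alpha_l$. So the algorithm has not stopped, no vertex has been dropped, and its iterate is

$$x^j=\sum_{l\le j}\lambda_ls^l,\qquad\lambda_l=1/j+o(1).$$

Exact line search gives coefficients of the same form. In particular, $x^j(\alpha_i)=\rho^{18}(1/j+o(1))$ for $i\le j$.

For $i>l$, the order of call $l$ gives $s^l(\alpha_i)=\rho^{17}\big(b_i-d_l[i=l+1]+o(1)\big)$. Hence, when $j<17$,

$$x^j(\alpha_{j+1})=\rho^{17}\big((-1)^j+o(1)\big),\qquad x^j(\alpha_i)=\rho^{17}\big(b_i+o(1)\big)\quad(i\ge j+2).$$

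The coordinates on $V$ are $o(\rho^{17})$, and $2=b_{17}<b_{16}<\cdots$. This gives the claimed positions of $V$ and of the new elements in call $j+1$. If $j$ is even, then for $v\in V$,

$$x^j(v)=-\lambda_jw_j(v)+O(p\rho^{j-2}+\Phi).$$

The error is $o(\rho^j)$, so $V$ is sorted in the required order. This completes the induction and proves (i).

For (ii), every consistent $F'$ has $x^{17}\in B(F')$. A set $S$ containing some $\alpha_i$ therefore satisfies $F'(S)\ge x^{17}(S)\ge\rho^{18}(1/17-o(1))>0=F'(\emptyset)$. ∎

### A.9 Proof of Lemma 6

Use a cyclic tape of $2^{\ell+2}$ cells, and record the machine's state in the symbol under the head. Apart from $\top$ and $\tau$, statements encode triples $(t,i,w)$ with $0\le t\le2^\ell$ and $1\le|w|\le3$. Such a triple says that the word $w$ starts at cell $i$ at time $t$. The rules are as follows.

- From $\top$, derive $(0,i,a)$ if $a$ is the initial symbol of cell $i$.
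- From $(t,i,w)$ and $(t,i+|w|,w')$, derive $(t,i,ww')$ if $|ww'|\le3$.
- From $(t,i,w)$ with $|w|=3$ and $t<2^\ell$, derive $(t+1,i+1,a)$, where $a$ is the next symbol of the middle cell.
- From a triple containing the accepting state, derive $\tau$.

A rule with one premise repeats that premise. By induction, the derivable triples are exactly the true ones. Recognizing a rule takes a constant number of comparisons and additions on $O(\ell)$ bits, and a lookup table for $x$ of size $O(|x|^2)$. ∎

### A.10 Proof of Theorem 4

Fix a one-tape universal machine $U$. On input $x=(\langle T\rangle,p)$, with $p$ in binary, it simulates the multitape machine $T$ on $x$. Simulating $t\ge|x|$ steps takes at most $C_Tt^3$ steps, where $C_T$ depends only on $T$.

Let $n=\lfloor(p-17)/C\rfloor$, with $C$ from Theorem 3. Choose an absolute constant $c_1>0$ such that, for $\ell=\lfloor c_1p\rfloor$ and large $p$, the system of Lemma 6 has size at most $n$. Put $c=\min\{c_1/4,\,1/(2C)\}$. Then $cp\le n$ for large $p$.

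(i) Let $F_x$ be the function that Theorem 3 builds from the Horn system for $U$, $x$ and $\ell$. Given $\mathcal A$, define a machine $T$ as follows. On input $x=(\langle T'\rangle,p)$ with $|x|^2\le\ell$, it constructs $F_x$ and its nine orders. It simulates $\mathcal A$ with this suggestion and answers the calls by evaluating $F_x$. It stops before $\mathcal A$ exceeds $cp$ calls or $2^{cp}$ steps, and accepts if and only if $\mathcal A$ has made no declaration. It rejects all other inputs.

The machine $T$ takes $2^{cp}p^{O(1)}$ steps. Now take $x=(\langle T\rangle,p)$. For all sufficiently large $p$, we have $|x|^2\le\ell$, and $U$ completes its simulation within $2^\ell$ steps. Hence the goal is derivable if and only if $T$ accepts $x$.

Suppose $\mathcal A$ makes a declaration on $F_x$ within the budget. Then $T$ rejects, so the goal is not derivable. By Theorem 3(ii), the declared element is open, which contradicts safety.

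Therefore $\mathcal A$ makes no declaration within the budget. Then $T$ accepts, and the goal is derivable. By Theorem 3(i), the nine calls determine every element.

(ii) Build $F_x$ on a set $V$ of $p-17$ elements. Apply Lemma 5, with $\Phi=p^{O(1)}$ bounding $F_x$ and all its variants. By Lemma 5(ii), passing from any of these functions $F$ to $F^+$ preserves its minimizers.

If the goal is derivable, Lemma 5 and Theorem 3(i) show that the first 17 calls of MinNorm on $F_x^+$ determine every element.

If it is not derivable, any $n$ calls to $F_x^+$ induce $n$ orders of $V$. Take the variants $F_1,F_2$ from Section A.7 for those orders. Then $F_1^+$ and $F_2^+$ are consistent with the calls, so every element of $V$ is open.

Repeat the argument of (i) with $F_x^+$ and its starting order, letting $T$ accept when $\mathcal A$ declares no element of $V$. It follows that the goal is derivable and that $\mathcal A$ declares at most the 17 added elements within the budget. ∎
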